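# Global Convergence of TD Beyond Least Squares: The Curvature Profile Must Be Concave

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy temporal-difference (TD) learning with linear features converges when it is trained with the squared loss. The optimization view of TD covers other losses under force dominance, but that condition is usually obtained from a ridge term, which moves the fixed point away from the value function. We determine exactly which losses need no such stabilization. We allow any differentiable loss and any smooth invertible output link, scalar or vector-valued, and ask when on-policy TD recovers every value function that the features can represent. This happens if and only if the loss is the matching loss $\psi(u)-\langle u,y\rangle$ of the link and the curvature profile $\ell$, defined by $\nabla^2\psi=\ell(\nabla\psi)$, is concave. For other matching losses we introduce a concavity defect $\kappa\ge1$. TD converges for discounts $\gamma<1/\kappa$ and fails on some instance for $\gamma>2\sqrt\kappa/(1+\kappa)$, and both thresholds are attained. Above the second threshold, the true solution can be unstable for every number $K$ of inner steps. For large $\kappa$, a lookahead of order $\log\kappa/\log(1/\gamma)$ is necessary and sufficient to restore convergence. In particular, the Poisson loss is safe at every discount and the Skellam loss at none, although their curvatures grow at the same rate.

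## 1 Introduction

Most value-based reinforcement learning (RL) methods fit a critic to targets computed from an earlier copy of the same critic. This is temporal-difference (TD) learning (Sutton, 1988). Asadi et al. (2023) describe it as the two-level recursion

$$\theta_{t+1}\approx\arg\min_w H(\theta_t,w),\tag{1}$$

where the objective $H$ is built from a function approximator and a loss.

For linear features and the squared loss, Tsitsiklis & Van Roy (1997) proved convergence under on-policy sampling. Their result needs no regularization and holds at every discount. Practical critics, however, often have nonlinear outputs and use Huber, logistic or other likelihood-based losses (Mnih et al., 2015; Ayoub et al., 2024; Farebrother et al., 2024).

Asadi et al. (2023) treat general losses under *force dominance*: the strong convexity of $H$ in $w$ must exceed the sensitivity of $\nabla_wH$ to $\theta$. The paper *Global Linear Convergence of Inexact TD Under Generalized Smoothness*, cited below as [GS], extends this analysis to unbounded curvature. Its examples are the Poisson and Skellam losses, and it obtains essentially the same guarantee for both. In each example a ridge term supplies force dominance, and the target is assumed Lipschitz in $\theta$. If the ridge is removed and the target uses the critic's own prediction, force dominance fails for both losses.

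This leaves open the question that motivates the optimization view: **for which losses does TD itself, without stabilization, find the value function?** We answer it completely for generalized linear critics under on-policy sampling. The deciding object is a curvature profile, as in [GS]. What matters is the shape of the profile, and its growth rate does not settle the question.

### 1.1 Contributions

- **A complete classification.** On-policy TD recovers every representable value function if and only if the loss matches the link and the profile is concave (Theorem 5.1). For predictions with unrestricted range, only least squares qualifies. This is a converse to the theorem of Tsitsiklis and Van Roy.

- **Sharp discount thresholds.** For a matching loss with concavity defect $\kappa$, the transition from convergence to failure lies between $1/\kappa$ and $2\sqrt\kappa/(1+\kappa)$. Both ends occur (Theorem 5.2).

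- **A scaling law for lookahead.** More inner steps cannot repair a non-concave profile. Multi-step targets can, exactly when $\kappa<\infty$, and we bound their required length from both sides (Corollary 5.3).

- **Rates without a gradient envelope.** When $\gamma\kappa<1$, we prove global linear convergence with no ridge term. With backtracking, initialization contributes only an additive quadratic term to the iteration count (Theorem 4.1). We also bound the error under Markov sampling and approximation error (Theorem 4.2).

## 2 Problem Setting

A Markov reward process (MRP) has a finite state set $\mathcal S$, a discount $\gamma\in(0,1)$, and for each state $s$ a finitely supported law of the reward and next state $(r,s')$. Rewards lie in $\mathbb R^m$. The transition matrix $P$ is irreducible, with stationary distribution $d$. The Bellman operator is $Tv=\bar r+\gamma Pv$, where $\bar r$ is the mean reward, and its fixed point is the value function $v^\star$. We write $\langle a,b\rangle_d=\sum_sd(s)\langle a(s),b(s)\rangle$ and let $\|\cdot\|_d$ be the associated norm.

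The critic applies a link $g$ to linear logits:

$$u_\theta(s)=\Phi(s)\theta\in\mathbb R^m,\qquad v_\theta(s)=g(u_\theta(s)).$$

**Assumption 2.1** (Loss–link pair). *The link $g$ is a $\mathcal C^1$ diffeomorphism from $\mathbb R^m$ onto an open convex set $\mathcal V$. The loss $\mathcal L:\mathbb R^m\times\mathcal V\to\mathbb R$ has a jointly continuous gradient $\nabla_u\mathcal L$, and $\mathcal L(\cdot,y)$ is minimized at $g^{-1}(y)$.*

This assumption holds throughout. We do not assume that the loss is convex.

**Definition 2.2** (Instances). *An MRP is admissible if its rewards lie in $(1-\gamma)\overline{\mathcal V}$ and $v^\star$ takes values in $\mathcal V$. We then set $u^\star=g^{-1}(v^\star)$. An instance is an admissible MRP with features for which $\theta\mapsto u_\theta$ is injective. It is realizable if $v_{\theta^\star}=v^\star$ for some $\theta^\star$.*

Admissibility keeps every target $r+\gamma v_\theta(s')$ inside $\mathcal V$. It imposes nothing for the identity link. For the exponential link it requires nonnegative rewards that are not all zero.

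### 2.1 TD Learning as Two-level Optimization

With $s\sim d$, define

$$H(\theta,w)=\mathbb E\big[\mathcal L\big(u_w(s),\,r+\gamma v_\theta(s')\big)\big],\qquad G(\theta)=\nabla_wH(\theta,\theta).$$

For the squared, Poisson and Skellam losses, moving the expectation over $(r,s')$ inside the loss, as in [GS], leaves the gradient unchanged.

**Algorithm 1** (TD with $K$ inner steps). At outer iteration $t$, compute

$$w_{t,0}=\theta_t,\qquad w_{t,k+1}=w_{t,k}-\alpha\nabla_wH(\theta_t,w_{t,k})\quad(0\le k<K),\qquad\theta_{t+1}=w_{t,K}.$$

We write $K=\infty$ for exact inner minimization.

**Definition 2.3** (Soundness). *The pair $(\mathcal L,g)$ is sound at $\gamma$ if, in every realizable instance with discount $\gamma$, the zero set of $G$ is exactly $\{\theta^\star\}$.*

Soundness is a minimal requirement. Any other zero of $G$ is a fixed point of Algorithm 1 for every finite $K$ and every stepsize, although the critic could represent the correct answer.

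## 3 Curvature-Profile Preliminaries

**Definition 3.1** (Matched pair). *The pair is matched if there are an invertible matrix $W$ and a convex $\psi\in\mathcal C^2(\mathbb R^m)$ such that $\nabla\psi=Wg$ and $\nabla_u\mathcal L(u,y)=\nabla\psi(u)-Wy$.*

These are the matching losses of Auer et al. (1995), up to a linear change of units. Multiplying rewards and predictions by $W$ maps instances to instances and preserves $H$. We therefore take $W=I$ for matched pairs, so that $g=\nabla\psi$.

**Definition 3.2** (Profile and defect). *The curvature profile of a matched pair is the positive definite matrix function $\ell$ on $\mathcal V$ given by $\nabla^2\psi(u)=\ell(\nabla\psi(u))$. Its concavity defect is*

$$\kappa=\sup\frac{\sum_ip_i\,x^\top\ell(b_i)x}{x^\top\ell\big(\sum_ip_ib_i\big)x}\in[1,\infty],\tag{2}$$

*where the supremum is over $x\ne0$ and finite convex combinations of points $b_i\in\mathcal V$. The profile is concave if $\kappa=1$.*

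The profile in [GS] bounds the Hessian of the inner objective in terms of its gradient norm. Ours is the exact Hessian–gradient relation of $\psi$. For generalized linear models it is the variance function.

Let $\psi^*$ be the convex conjugate of $\psi$. Its Bregman divergence is

$$D(y\,\|\,g(u))=\psi^*(y)+\psi(u)-\langle u,y\rangle\ge0.\tag{3}$$

We write $D_d$ for its average over $s\sim d$.

**Lemma 3.3** (Approximate joint convexity). *If $\kappa<\infty$, then for all finite convex combinations in $\mathcal V$,*

$$D\Big(\sum_ip_ia_i\,\Big\|\,\sum_ip_ib_i\Big)\le\kappa\sum_ip_iD(a_i\|b_i).$$

The case $\kappa=1$ is due to Bauschke & Borwein (2001).

**Lemma 3.4** (A finite defect forces affine growth). *Let $\kappa<\infty$ and fix an admissible MRP. There are $L_0>0$ and $L_1\ge0$ such that, for all $s$ and $u$,*

$$\|\nabla^2\psi(u)\|\le\lambda_s(u):=L_0+L_1\|g(u)-v^\star(s)\|.$$

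*Any such constants satisfy*

$$\lambda_s(u+\xi)\le e^{L_1\|\xi\|}\lambda_s(u),\qquad\lambda_s(u)\le2L_0+8L_1^2\,D\big(g(u)\|v^\star(s)\big).\tag{4}$$

## 4 Convergence of TD with a Finite Defect

*Proofs are in the Appendix.*

In this section the pair is matched and $\eta:=\gamma\kappa<1$. We measure error by $\mathcal E(\theta)=D_d(v_\theta\|v^\star)$.

### 4.1 Force Dominance in the Divergence of the Loss

Force dominance compares two Euclidean constants. We make the comparison in the divergence $D$, where it follows from stationarity.

**Proposition 1** (Contraction and drift). *For every admissible MRP and every $v=g(u):\mathcal S\to\mathcal V$,*

$$D_d(Tv\|v^\star)\le\eta\,D_d(v\|v^\star),\tag{5}$$

$$\langle v-Tv,\,u-u^\star\rangle_d\ge(1-\eta)D_d(v\|v^\star)+D_d(Tv\|v).\tag{6}$$

In a realizable instance, the left side of (6) at $v=v_\theta$ equals $\langle G(\theta),\theta-\theta^\star\rangle$. Thus $\eta$ takes the place of the force ratio.

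### 4.2 From the Drift Inequality to Fixed-Point Convergence

Fix a realizable instance and constants $L_0,L_1>0$ from Lemma 3.4. The inner Hessian is $\Sigma(w)=\sum_sd(s)\Phi(s)^\top\ell(v_w(s))\Phi(s)\succ0$. Define

$$B=\max_s\|\Phi(s)\|,\qquad\varrho=\frac1{BL_1},\qquad\mu=\min_{\|w-\theta^\star\|\le\varrho}\lambda_{\min}(\Sigma(w)),\qquad\chi=\frac{B^2L_0}\mu\ge1.$$

None of these depends on the initialization. Let $\Delta_t=\|\theta_t-\theta^\star\|$.

**Theorem 4.1** (Global linear convergence). *The following hold for every $\theta_0$.*

*(i) If $K=\infty$, then $\mathcal E(\theta_{t+1})\le\eta\,\mathcal E(\theta_t)$.*

*(ii) Let $K=1$ and $\bar\alpha\ge1/(6B^2L_0)$. At iteration $t$, use the first $\alpha\in\{\bar\alpha,\bar\alpha/2,\dots\}$ for which the step decreases $H(\theta_t,\cdot)$ by at least $\frac\alpha2\|G(\theta_t)\|^2$. Then*

$$\Delta_{t+1}^2\le\Delta_t^2-\frac{1-\eta}{36\chi}\min\{\Delta_t^2,\varrho^2\}.$$

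*(iii) There are $c,a_0>0$ such that, for every finite $K$ and every constant stepsize $0<\alpha\le a_0/K$, we have $\Delta_{t+1}^2\le(1-c\alpha K)\Delta_t^2$.*

**Remark 1.** The test in (ii) is the descent certificate of [GS, Lemma 4.6], here enforced by backtracking. For $\varepsilon\le\varrho^2$, it gives $\Delta_t^2\le\varepsilon$ within

$$2+\frac{36\chi}{1-\eta}\Big(\frac{\Delta_0^2}{\varrho^2}+\log\frac{\varrho^2}\varepsilon\Big)$$

iterations. No gradient envelope appears, even when the initial gradient is exponential in $\Delta_0$.

### 4.3 Sampling and Approximation Error

We now drop realizability and run TD along one trajectory $(s_j,r_j)$. Let $\Theta$ be compact and convex, let $w_0\in\Theta$, and put $\sigma(j)=K\lfloor j/K\rfloor$. The update is

$$w_{j+1}=\Pi_\Theta(w_j-\alpha\Gamma_j),\qquad\Gamma_j=\Phi(s_j)^\top\big(v_{w_j}(s_j)-r_j-\gamma v_{w_{\sigma(j)}}(s_{j+1})\big).$$

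**Theorem 4.2** (Sampled TD). *Suppose the chain is aperiodic. Let $\bar\theta\in\Theta$ have logit error $\xi=u^\star-u_{\bar\theta}$ with $16L_1^2\max_s\|\xi(s)\|^2\le1-\eta$. For $N\ge2$ and $\alpha=N^{-1/2}$,*

$$\frac1N\sum_{j<N}\mathbb E\,\mathcal E(w_j)\le\frac{4L_0}{1-\eta}\|\xi\|_d^2+\frac{C(K+\log N)}{(1-\eta)\sqrt N},$$

*where $C$ does not depend on $N$ or $K$.*

For a bounded profile one may take $L_1=0$, and the condition on $\xi$ disappears.

## 5 A Complete Classification of Losses and Links

*Proofs are in the Appendix.*

**Theorem 5.1** (Classification). *For any loss–link pair, the following are equivalent.*

*(a) The pair is sound at discounts arbitrarily close to $1$.*

*(b) In every realizable instance, at every discount, and for every finite $K$ and every $\theta_0$, Algorithm 1 converges linearly to $\theta^\star$ for all sufficiently small constant stepsizes.*

*(c) The pair is matched and its curvature profile is concave.*

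Every pair outside (c) is therefore unsound at all sufficiently large discounts. For matched pairs we can say how large. Define

$$\beta(\kappa)=\frac{2\sqrt\kappa}{1+\kappa},\qquad\beta(\infty)=0.$$

**Theorem 5.2** (Discount thresholds). *Consider a matched pair with defect $\kappa$.*

*(i) It is sound at every $\gamma<1/\kappa$.*

*(ii) It is unsound at every $\gamma>\beta(\kappa)$. At each such $\gamma$ there is also a realizable instance with two parameters in which $\theta^\star$ is unstable. Precisely, the Jacobian of $\theta_t\mapsto\theta_{t+1}$ at $\theta^\star$ has a real eigenvalue greater than $1$ for every $K\le\infty$ and every $0<\alpha<2/\lambda_{\max}(\Sigma(\theta^\star))$.*

*(iii) The upper threshold is attained. If $\mathcal V=\mathbb R$, then $\kappa=\sup\ell/\inf\ell$, and the pair is sound at every $\gamma<\beta(\kappa)$.*

*(iv) The lower threshold is attained. For $c>1$, the matched pair with link $g(u)=e^u+e^{cu}$ has $\kappa=c$ and is unsound at every $\gamma>1/\kappa$.*

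The stepsize range in (ii) is the one in which gradient descent on the frozen inner problem is linearly stable. The instability therefore comes from bootstrapping, and solving the inner problem better does not remove it. Longer targets do remove it.

**Corollary 5.3** (Lookahead scaling law). *For a matched pair, replace the target by $\sum_{j<n}\gamma^jr_j+\gamma^nv_\theta(s_n)$. Let $n^\star$ be the least $n$ for which the resulting method is sound at $\gamma$. If $\kappa=\infty$, no such $n$ exists. Otherwise,*

$$\frac{\log\big((1+\kappa)/(2\sqrt\kappa)\big)}{\log(1/\gamma)}\le n^\star\le1+\frac{\log\kappa}{\log(1/\gamma)}.$$

For $\kappa\ge16$, the numerator on the left is at least $\frac14\log\kappa$.

**Strategy.** Soundness first forces $\nabla_u\mathcal L(u,y)=W(u)(g(u)-y)$ for some matrix function $W$. For such losses and $v=g(u)$, define

$$J(v)=\big\langle W(u)(v-Tv),\,u-u^\star\big\rangle_d.\tag{7}$$

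The next lemma turns uniqueness of the fixed point into an inequality that does not mention features.

**Lemma 5.4** (Sign lemma). *If a pair of this form is sound at $\gamma$, then $J(v)\ge0$ for every admissible MRP with discount $\gamma$ and every $v:\mathcal S\to\mathcal V$.*

Applied to cycles, the lemma forces the loss to be matched. Applied to a chain that splits into branches, it forces concavity.

### 5.1 Regime I: Concave Profiles

The following matched pairs are sound at every discount.

| Link | Loss | Profile $\ell(v)$ |
|---|---|---|
| identity | squared | $1$ |
| exponential | Poisson | $v$ |
| softplus | its matching loss | $1-e^{-v}$ |
| sigmoid | cross-entropy | $v(1-v)$ |
| softmax, one logit pinned | cross-entropy | $\mathrm{Diag}(v)-vv^\top$ |

**Insight.** For an increasing scalar $\mathcal C^2$ link, $(\log g')'(u)=\ell'(g(u))$. The profile is thus concave exactly when $g'$ is log-concave. For the Poisson loss, Theorem 4.1 holds with $\eta=\gamma$, $L_0=\max_sv^\star(s)$ and $L_1=1$.

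### 5.2 Regime II: Finite Defect

The smooth leaky rectifier $g(u)=u+(c-1)\log(1+e^u)$, with $c>1$, has range $\mathbb R$ and defect $c$. With its matching loss, the critical discount is exactly $2\sqrt c/(1+c)$.

**Insight.** The potential $\psi$ is globally smooth and strongly convex, yet the pair is unsound at $\gamma=0.99$ when $c=1.5$. Bounded curvature does not ensure stability.

### 5.3 Regime III: Infinite Defect

The Skellam loss has $\psi(u)=2c\cosh u$, range $\mathbb R$, and profile $\ell(v)=\sqrt{4c^2+v^2}$. Hence $\kappa=\infty$, and the pair is unsound at every discount and every lookahead. By Lemma 3.4, the same holds for any profile that grows faster than linearly.

**Insight.** The Poisson and Skellam profiles both satisfy $\ell(v)\le2c+|v|$. A growth bound of this kind cannot distinguish them, although they lie at opposite ends of the classification.

### 5.4 Regime IV: Unmatched Pairs

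The Huber loss with a linear output, the squared loss with a nonlinear output, and cross-entropy with a probit output are all unmatched. Each is unsound at all large discounts. The squared loss with a sigmoid output is unsound at every discount (Appendix A.4).

### 5.5 Regime V: Unrestricted Predictions

Suppose $\mathcal V=\mathbb R^m$. A positive concave function on $\mathbb R^m$ is constant, so condition (c) forces $\psi$ to be quadratic.

**Insight.** For arbitrary real rewards, least squares with an affine output is the only pair that works at every discount. Every other such pair relies on a constraint on the range of the values.

## 6 Related Work

**Optimization views of TD.** Asadi et al. (2023) and [GS] give sufficient conditions for convergence under arbitrary sampling distributions. Our results concern on-policy sampling and characterize when no stabilization is needed. They do not conflict with [GS], whose Skellam example has a ridge term and a Lipschitz target.

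**TD with nonlinear critics.** Tsitsiklis & Van Roy (1997) gave an on-policy divergence example with a nonlinear critic. Positive results cover reversible chains (Ollivier, 2018), homogeneous or well-conditioned critics (Brandfonbrener & Bruna, 2020), and wide networks (Cai et al., 2019). All use the squared loss. Pan et al. (2025) analyze TD with link functions but bootstrap in logit space, which is a different recursion. Hutter et al. (2019) give conditions on the features under which TD-like methods converge, whereas we classify losses and links.

**Non-quadratic losses in RL.** Ayoub et al. (2024) prove that the Bellman operator contracts in Hellinger distance and analyze fitted Q-iteration with log-loss under Bellman completeness. Their contraction is the closest precedent for (5). For distributional backups, Bellemare et al. (2019) prove convergence after replacing the softmax and cross-entropy, and Kastner et al. (2025) prove it for a preconditioned update. None of these works gives a necessary condition on the loss.

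**Tools.** Step 1 in the proof of Theorem 5.1 is a version of the characterization of losses that elicit the mean (Savage, 1971; Banerjee et al., 2005). Step 2 uses the idea of cyclic monotonicity (Rockafellar, 1966). Theorem 5.2(iii) uses the Kantorovich inequality. Our treatment of Markov noise follows Bhandari et al. (2018).

## 7 Conclusion

On-policy TD with a generalized linear critic recovers every representable value function exactly when the loss matches the link and the curvature profile is concave. For other matched pairs, the concavity defect bounds the safe discount and the required lookahead from both sides. Above the upper threshold, no number of inner steps restores stability.

**Limitations and Future Work.** The classification is worst-case over features and admissible rewards, so an unsound pair may work on a particular problem. For unmatched pairs, we do not claim that the spurious fixed points are attracting. Under approximation error we bound the average error and do not claim convergence to a point. Theorem 4.1(iii) uses a stepsize that depends on the initialization and decreases with $K$. Off-policy sampling, control and deep critics are not covered.

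## A Appendix

### A.1 Proofs for Section 3

**Proof of Lemma 3.3.** Since $\nabla^2\psi^*=\ell^{-1}$ on $\mathcal V$, Taylor's formula gives

$$D(a\|b)=\int_0^1(1-t)\,(a-b)^\top\ell\big(b+t(a-b)\big)^{-1}(a-b)\,dt.\tag{8}$$

Fix $t$ and put $e_i=a_i-b_i$ and $z_i=b_i+te_i$. Let bars denote $p$-averages. The function $(e,M)\mapsto e^\top M^{-1}e=\sup_x(2\langle x,e\rangle-x^\top Mx)$ is jointly convex for $M\succ0$. By (2), $\sum_ip_i\ell(z_i)\preceq\kappa\,\ell(\bar z)$. Therefore

$$\bar e^\top\ell(\bar z)^{-1}\bar e\le\kappa\,\bar e^\top\Big(\sum_ip_i\ell(z_i)\Big)^{-1}\bar e\le\kappa\sum_ip_i\,e_i^\top\ell(z_i)^{-1}e_i.$$

Multiply by $1-t$ and integrate. □

**Proof of Lemma 3.4.** By (2), the concave envelope of $\operatorname{tr}\ell$ is at most $\kappa\operatorname{tr}\ell$, so it is finite. A finite concave function on an open convex set has an affine majorant. Since $\|\ell\|\le\operatorname{tr}\ell$ and $\mathcal S$ is finite, suitable $L_0,L_1$ exist.

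Along $u+t\xi$, the function $\lambda_s$ grows at rate at most $L_1\|\nabla^2\psi\|\|\xi\|\le L_1\|\xi\|\lambda_s$. Grönwall's inequality gives the first bound in (4).

For the second bound, let $x=\|g(u)-v^\star(s)\|$. If $L_1x\le L_0$, then $\lambda_s(u)\le2L_0$. Otherwise (8) gives

$$D\big(g(u)\|v^\star(s)\big)\ge\frac{x^2}{2(L_0+L_1x)}\ge\frac x{4L_1},$$

so $\lambda_s(u)\le2L_1x\le8L_1^2D(g(u)\|v^\star(s))$. □

### A.2 Proofs for Section 4

**Proof of Proposition 1.** Write $\bar r(s)=(1-\gamma)b$ with $b\in\overline{\mathcal V}$. Then

$$\big(Tv(s),v^\star(s)\big)=(1-\gamma)(b,b)+\gamma\sum_{s'}P(s,s')\big(v(s'),v^\star(s')\big).$$

For $b\in\mathcal V$, Lemma 3.3 gives

$$D\big(Tv(s)\|v^\star(s)\big)\le\gamma\kappa\sum_{s'}P(s,s')\,D\big(v(s')\|v^\star(s')\big).$$

The bound extends to boundary points $b$ by continuity. Averaging with $dP=d$ proves (5).

From (3) and $\psi^*(v)+\psi(u)=\langle u,v\rangle$, we obtain the three-point identity

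$$\langle v-y,\,u-u^\star\rangle=D(v\|v^\star)+D(y\|v)-D(y\|v^\star).\tag{9}$$

Take $y=Tv$, average over $s\sim d$, and apply (5). This proves (6). □

**Proof of Theorem 4.1.** Let $f_t(w)=D_d(Tv_{\theta_t}\|v_w)\ge0$. By (3), $f_t$ and $H(\theta_t,\cdot)$ differ by a constant. For a unit vector $z$, Taylor's formula for $\psi$ gives

$$\mathcal E(\theta^\star+\Delta z)=\int_0^\Delta\tau\,z^\top\Sigma(\theta^\star+\tau z)z\,d\tau\ge\frac\mu2\min\{\Delta^2,\varrho^2\}.\tag{10}$$

*Part (i).* For $y\in\mathcal V$, the function $\psi(u)-\langle u,y\rangle$ is strictly convex and has a minimizer, so it is coercive. Hence $f_t$ has a unique minimizer $\theta_{t+1}$. Average (9) with $v=v_{\theta_{t+1}}$ and $y=Tv_{\theta_t}$. The left side becomes $\langle\nabla f_t(\theta_{t+1}),\theta_{t+1}-\theta^\star\rangle=0$. Thus

$$\mathcal E(\theta_{t+1})\le D_d(Tv_{\theta_t}\|v^\star)\le\eta\,\mathcal E(\theta_t).$$

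*Part (ii).* Assume $\Delta_t>0$, and abbreviate $G=G(\theta_t)$ and $\mathcal E=\mathcal E(\theta_t)$. Since $f_t\ge0$, an accepted stepsize satisfies $\alpha\|G\|^2\le2f_t(\theta_t)$. Expanding the square and using (6),

$$\Delta_{t+1}^2\le\Delta_t^2-2\alpha\big[(1-\eta)\mathcal E+f_t(\theta_t)\big]+\alpha^2\|G\|^2\le\Delta_t^2-2\alpha(1-\eta)\mathcal E.\tag{11}$$

We next bound $\alpha$ from below. Put $e=v_{\theta_t}-v^\star$, $\bar e=\sum_sd(s)\|e(s)\|$ and $\Lambda=B^2(L_0+L_1\bar e)$. The Bellman residual is $e-\gamma Pe$, so $\|G\|\le2B\bar e$.

A stepsize $\alpha\le1/(3\Lambda)$ therefore moves each logit by at most $2/(3L_1)$. By (4), the Hessian of $f_t$ along this step has norm at most $e^{2/3}\Lambda<1/\alpha$, so the step is accepted. Consequently, backtracking returns $\alpha\ge1/(6\Lambda)$.

Finally, (4) and (10) give

$$\frac\Lambda{\mathcal E}\le\frac{2\chi\mu}{\mathcal E}+\frac8{\varrho^2}\le\frac{12\chi}{\min\{\Delta_t^2,\varrho^2\}}.$$

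Substituting these bounds into (11) proves (ii).

*Part (iii).* Assume $\Delta_0>0$ and let $c=\frac12(1-\eta)\mu\min\{1,\varrho^2/\Delta_0^2\}$. By (6) and (10),

$$\langle G(\theta),\theta-\theta^\star\rangle\ge c\|\theta-\theta^\star\|^2\qquad\text{whenever }\|\theta-\theta^\star\|\le\Delta_0.$$

The map $\nabla_wH$ is $\mathcal C^1$ and vanishes at $(\theta^\star,\theta^\star)$. Let $L$ be its Lipschitz constant for arguments within $2\Delta_0$ of $\theta^\star$, with respect to the maximum of the two distances.

Suppose $\Delta_t\le\Delta_0$ and $a:=\alpha K\le1/(2L)$. Induction on $k$ gives $\|w_{t,k}-\theta_t\|\le2\alpha kL\Delta_t\le\Delta_t$. Summing the inner steps then gives

$$\|\theta_{t+1}-\theta_t+aG(\theta_t)\|\le a^2L^2\Delta_t.$$

Hence $\Delta_{t+1}^2\le(1-2ca+6a^2L^2)\Delta_t^2$. Take $a_0=\min\{1/(2L),\,c/(6L^2)\}$ and induct on $t$. □

**Proof of Theorem 4.2.** At a fixed state, write $v=g(u)$. Expanding $D(y\|g(u+\xi))\ge0$ by (3) gives

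$$D(y\|v)+\langle v-y,\xi\rangle\ge-\big[\psi(u+\xi)-\psi(u)-\langle v,\xi\rangle\big].$$

Since $L_1\|\xi\|\le1/4$, (4) bounds the bracket by $\|\xi\|^2\big(2L_0+8L_1^2D(v\|v^\star)\big)$. Take $v=v_\theta$ and $y=Tv_\theta$, and use $u_\theta-u_{\bar\theta}=u_\theta-u^\star+\xi$. Together with (6), this yields

$$\langle G(\theta),\theta-\bar\theta\rangle\ge\frac{1-\eta}2\mathcal E(\theta)-2L_0\|\xi\|_d^2.\tag{12}$$

On $\Theta$, the sampled direction is bounded and Lipschitz in both parameters. Projection is nonexpansive, so

$$2\alpha\langle\Gamma_j,w_j-\bar\theta\rangle\le\|w_j-\bar\theta\|^2-\|w_{j+1}-\bar\theta\|^2+C\alpha^2.\tag{13}$$

Choose an integer $\tau\in[K,K+C\log N]$ such that every row of $P^\tau$ is within $\alpha$ of $d$ in total variation. For $j\ge\tau$, both $w_j$ and $w_{\sigma(j)}$ lie within $C\alpha\tau$ of $w_{j-\tau}$. The latter is determined by the trajectory up to $s_{j-\tau}$. Replace both parameters by $w_{j-\tau}$, condition on that part of the trajectory, and then replace $w_{j-\tau}$ by $w_j$. This gives

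$$\mathbb E\langle G(w_j),w_j-\bar\theta\rangle\le\mathbb E\langle\Gamma_j,w_j-\bar\theta\rangle+C\alpha\tau.$$

For $j<\tau$, the same inequality holds with error $C$. Summing and using (13),

$$\frac1N\sum_{j<N}\mathbb E\langle G(w_j),w_j-\bar\theta\rangle\le C\Big(\frac1{\alpha N}+\alpha\tau+\frac\tau N\Big).$$

Now apply (12). □

### A.3 Proofs for Section 5

**Gluing.** Take admissible MRPs with a common discount and stationary distributions $d_i$. Given weights $\pi_i$ summing to one, put $d=\sum_i\pi_id_i$ on the disjoint union of their state sets. Keep the rewards, and with probability $\epsilon$ replace the next state by an independent draw from $d$.

The distribution $d$ is stationary for every $\epsilon$. If $\epsilon$ and all $\pi_i$ are positive, every transition has positive probability. The value function is continuous in $(\epsilon,\pi)$ and agrees with the component value functions at $\epsilon=0$. So for positive weights and small $\epsilon>0$, the glued MRP is admissible.

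**Proof of Lemma 5.4.** Suppose $J(v)<0$ for some MRP and some $v=g(u)$. We construct a realizable instance in which $G$ has a second zero. To an MRP and a logit function $u$, associate

$$Z=\big(\langle a,u-u^\star\rangle_d,\ \langle a,u^\star\rangle_d\big)\in\mathbb R^2,\qquad a=W(u)(v-Tv).$$

The given MRP has $Z=(z_1,z_2)$ with $z_1<0$.

*Step 1: two auxiliary components.* Fix $x\ne0$. Consider the one-state MRP with reward $(1-\gamma)g(x)$ and the single feature $x$, so that $\theta^\star=1$. Here

$$G(\theta)=(1-\gamma)\frac{d}{d\theta}\mathcal L(\theta x,g(x)).$$

By soundness, this continuous function vanishes only at $1$. The loss is minimized at $1$, so $G(\theta)$ has the sign of $\theta-1$. For $t>0$, the logits $u=(1\pm t)x$ therefore have vectors $Z$ that are positive multiples of $(t,\pm1)$.

Choose $t$ with $t|z_2|<|z_1|$. Then the origin is interior to the triangle whose vertices are these two vectors and $(z_1,z_2)$.

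*Step 2: exact cancellation.* Glue the three components, keeping their logits $u$ fixed. Let $Z_\epsilon(\pi)$ be the resulting vector. The map $Z_0$ is an affine bijection from the simplex of weights onto the triangle, and $Z_\epsilon\to Z_0$ uniformly.

Take a closed disc about the origin inside the open triangle. For small $\epsilon>0$, the continuous map $z\mapsto z-Z_\epsilon(Z_0^{-1}z)$ sends this disc into itself. Brouwer's theorem gives positive weights with $Z_\epsilon(\pi)=0$.

*Step 3: features.* In this glued MRP, $a$ is orthogonal to both $u$ and $u^\star$. Also $u\ne u^\star$ for small $\epsilon$. Take a basis of $\operatorname{span}\{u,u^\star\}$ as the features. The instance is realizable, and the parameter representing $u$ is a zero of $G$ different from $\theta^\star$. This contradicts soundness. □

**Proof of Theorem 5.2.**

*Part (i).* We have $G(\theta^\star)=0$. By (6), $\langle G(\theta),\theta-\theta^\star\rangle>0$ for every other $\theta$.

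*Part (ii).* For functions $h,h':\mathcal S\to\mathbb R^m$, define

$$Q(h,h')=\big\langle h,\,(I-\gamma P)[\ell(v^\star)h']\big\rangle_d.$$

Then $J(g(u^\star+th))=t^2Q(h,h)+o(t^2)$. By Lemma 5.4, unsoundness follows once we find an MRP and an $h$ with $Q(h,h)<0$.

*Step 1: a branching chain.* The function $\beta$ is continuous and decreasing on $[1,\infty]$. So we can choose $x$ and $b=\sum_ip_ib_i$, with all $p_i>0$, such that

$$x^\top\ell(b)x=1,\qquad\kappa':=\sum_ip_i\,x^\top\ell(b_i)x>1,\qquad\gamma>\beta(\kappa').$$

The chain has a trunk with levels $-N,\dots,0$. For each $i$ it has a branch with levels $1,\dots,N+1$. Each state moves to the next level, and level $0$ selects branch $i$ with probability $p_i$. A state at level $N+1$ stays in place with probability $1-\delta$ and otherwise returns to level $-N$. The reward is $(1-\gamma)b$ on the trunk and $(1-\gamma)b_i$ on branch $i$.

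The stationary weights are proportional to $1$ on the trunk, to $p_i$ at levels $1,\dots,N$ of branch $i$, and to $p_i/\delta$ at its last level. As $\delta\to0$, the value function tends to $b$ on the trunk and to $b_i$ on branch $i$.

*Step 2: a negative direction.* Let $q=1/\sqrt{\kappa'}$. Set $h=q^{|k|}x$ at levels $|k|\le N$, and $h=0$ at level $N+1$. Write $d(0)$ for the stationary probability of level $0$. As $\delta\to0$,

$$\frac{Q(h,h)}{d(0)}\longrightarrow\sum_{k=0}^Nq^{2k}+\kappa'\sum_{k=1}^Nq^{2k}-\gamma(1+\kappa')\sum_{k=0}^{N-1}q^{2k+1}.\tag{14}$$

As $N\to\infty$, the right side tends to

$$\frac{2-\gamma(1+\kappa')/\sqrt{\kappa'}}{1-q^2}<0.$$

Thus $Q(h,h)<0$ for suitable $N$ and $\delta$, and the pair is unsound at $\gamma$.

*Step 3: instability for every $K$.* Glue this chain, with weight $\pi$, to the one-state MRP with reward $(1-\gamma)g(x)$. Extend $h$ by zero, and use the features $\phi_1=h$ and $\phi_2=u^\star$. Then $\theta^\star=(0,1)$, and the Jacobian of $G$ there is $A=[Q(\phi_i,\phi_j)]_{i,j}$.

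At $\epsilon=0$, the entry $A_{11}$ is a fixed negative multiple of $\pi$. The off-diagonal entries are $O(\pi)$, and $A_{22}=(1-\gamma)x^\top\ell(g(x))x+O(\pi)$. So $\det A<0$ for small $\pi$, and this persists for small $\epsilon>0$. In particular, the two features are linearly independent.

Write $\Sigma=\Sigma(\theta^\star)$. Linearizing the inner loop shows that the outer map has Jacobian $I-M_KA$, where

$$M_K=\Sigma^{-1}\big(I-(I-\alpha\Sigma)^K\big),\qquad M_\infty=\Sigma^{-1}.$$

These matrices are positive definite in the stated stepsize range. Hence $\det(M_KA)<0$, so $M_KA$ has a negative real eigenvalue.

*Part (iii).* Let $\lambda_-=\inf\ell$ and $\lambda_+=\sup\ell$. Clearly $\kappa\le\lambda_+/\lambda_-$. Given $b,b_1\in\mathbb R$ and $p\in(0,1)$, we can solve $b=(1-p)b_1+pb_2$ for $b_2$. Thus $\kappa\ge(1-p)\ell(b_1)/\ell(b)$, and letting $p\to0$ proves equality.

Assume $\kappa<\infty$, and put $h=u-u^\star$ and $e=v-v^\star$. By the mean value theorem, $(\lambda_+h-e)(e-\lambda_-h)\ge0$ at every state. Therefore

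$$(\lambda_++\lambda_-)\langle h,e\rangle_d\ge\|e\|_d^2+\lambda_+\lambda_-\|h\|_d^2\ge2\sqrt{\lambda_+\lambda_-}\,\|h\|_d\|e\|_d.$$

Stationarity gives $\|Pe\|_d\le\|e\|_d$. Hence

$$J(v)=\langle h,e-\gamma Pe\rangle_d\ge(\beta(\kappa)-\gamma)\|h\|_d\|e\|_d,$$

which is positive for $v\ne v^\star$.

*Part (iv).* Here $\mathcal V=(0,\infty)$ and $v\le\ell(v)\le cv$, so $\kappa\le c$. Consider two states. State $0$ has reward $0$, moves to state $1$ with probability $p$, and otherwise stays. State $1$ has reward $1$ and returns to state $0$. Then $d\propto(1,p)$. As $p\to0$, we have $v^\star(0)=\Theta(p)$ and $v^\star(1)\to1$.

Fix $\delta>0$, and take $v(0)=\delta$ and $v(1)=1/p$. The logit errors at the two states are $\log(1/p)+O(1)$ and $c^{-1}\log(1/p)+O(1)$. The Bellman residuals are $\delta-\gamma(1-p)\delta-\gamma$ and $1/p-1-\gamma\delta$. Hence

$$\frac{J(v)}{\log(1/p)}\longrightarrow(1-\gamma)\delta-\gamma+\frac1c.$$

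If $\gamma>1/c$, this limit is negative for small $\delta$, and Lemma 5.4 gives unsoundness. Part (i) then forces $\kappa\ge c$. □

**Proof of Theorem 5.1.** Theorem 4.1(iii) with $\kappa=1$ shows that (c) implies (b).

Assume (b) and take $K=1$. Convergence and continuity give $G(\theta^\star)=0$. Any other zero of $G$ would give a constant trajectory that does not converge to $\theta^\star$. This proves (a).

Now assume (a).

*Step 1: the gradient is affine in the target.* Fix a discount at which the pair is sound, and a convex combination $b=\sum_ip_ib_i$ in $\mathcal V$ with all $p_i>0$. Consider the chain in which state $0$ moves to state $i$ with probability $p_i$ and reward $(1-\gamma)b_i$. State $i$ has that same reward, stays in place with probability $1-\delta$, and otherwise returns to $0$.

With tabular features, the equation $G(\theta^\star)=0$ at state $0$ reads

$$\sum_ip_i\nabla_u\mathcal L\big(u^\star(0),\,(1-\gamma)b_i+\gamma v^\star(i)\big)=0.$$

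As $\delta\to0$, we have $v^\star(i)\to b_i$ and $v^\star(0)\to b$. Thus $\sum_ip_i\nabla_u\mathcal L(g^{-1}(b),b_i)=0$.

Fix $u$ and set $a(x)=\nabla_u\mathcal L(u,g(u)+x)$ for $x\in\mathcal V-g(u)$. We have shown that $\sum_ic_ia(x_i)=0$ whenever $c_i\ge0$ and $\sum_ic_ix_i=0$. Let $e_j$ be the coordinate vectors and let $\nu>0$ be small. First, $a(-\nu e_j)=-a(\nu e_j)$. Next, for any $x$ with coordinates $x_j$,

$$x+\sum_j\frac{|x_j|}\nu\big(-\operatorname{sgn}(x_j)\,\nu e_j\big)=0.$$

It follows that $a(x)=\sum_jx_j\,a(\nu e_j)/\nu$, so $a$ is linear. Hence

$$\nabla_u\mathcal L(u,y)=W(u)(g(u)-y)$$

for some matrix $W(u)$.

*Step 2: the pair is matched.* Fix $x,u_1,\dots,u_n\in\mathbb R^m$. Put $v_k=g(u_k)$ and $W_k=W(u_k)$, with indices taken modulo $n$. Apply Lemma 5.4 to the deterministic $n$-cycle with constant reward $(1-\gamma)g(x)$, for which $u^\star\equiv x$. Letting $\gamma\to1$ along sound discounts gives

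$$\sum_k\big\langle W_k(v_k-v_{k+1}),\,u_k-x\big\rangle\ge0.\tag{15}$$

The left side is affine in $x$, and $x$ is arbitrary. Therefore $\sum_kW_k(v_k-v_{k+1})=0$.

For the cycle $(u_1,u_3)$, this says $W_3(v_3-v_1)=W_1(v_3-v_1)$. Substituting into the identity for $(u_1,u_2,u_3)$ gives $(W_2-W_1)(v_2-v_3)=0$. Since $v_3$ ranges over an open set, $W_1=W_2$. Thus $W$ is constant.

In a one-state tabular instance, $G(\theta)=(1-\gamma)W(g(\theta)-v^\star)$. Its zero is unique, so $W$ is invertible.

Let $F=Wg$. Reindexing (15) gives $\sum_k\langle F(u_k),u_k-u_{k-1}\rangle\ge0$. By subdividing a closed polygon, we see that the line integral of $F$ around it is nonnegative. Reversing the orientation shows that the integral is zero. Hence $F=\nabla\psi$ for some $\psi\in\mathcal C^2$. The case $n=2$ shows that $F$ is monotone, so $\psi$ is convex. The pair is matched.

*Step 3: the profile is concave.* If $\kappa>1$, then $\beta(\kappa)<1$, and Theorem 5.2(ii) contradicts (a). □

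**Proof of Corollary 5.3.** For a matched pair, the new target replaces $T$ by $T^n$. We have $T^nv=(1-\gamma^n)b+\gamma^nP^nv$ with $b(s)\in\overline{\mathcal V}$, and $dP^n=d$. So Proposition 1 and Theorem 4.1 hold with $\eta=\gamma^n\kappa$. The method is therefore sound when $\gamma^n\kappa<1$.

The proof of Lemma 5.4 also applies to $T^n$, with the one-state factor $1-\gamma$ replaced by $1-\gamma^n$. In the branching chain, replace each state at a level $|k|\le N$ by $n$ consecutive states with the same reward and the same value of $h$. In the limit $\delta\to0$, every $n$ transitions advance exactly one level. The limit in (14) becomes $n$ times the same expression, with $\gamma^n$ in place of $\gamma$. The method is therefore unsound when $\gamma^n>\beta(\kappa)$. Taking logarithms gives both bounds. □

### A.4 Example: Squared Loss with a Sigmoid Output

Here $\nabla_u\mathcal L=g'(u)(g(u)-y)$, so $W=g'$. Fix any $\gamma\in(0,1)$ and take the deterministic two-cycle with reward $(1-\gamma)/2$. Then $v^\star=1/2$ and $u^\star=0$.

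Set $v_1=1/2+\gamma/4$ and let $u_2\to\infty$. Since $g'(u_2)u_2\to0$, the contribution of the second state to (7) vanishes. The residual at the first state tends to $-\gamma/4$. Hence

$$J(v)\longrightarrow-\frac\gamma8\,g'(u_1)\,u_1<0.$$

By Lemma 5.4, the pair is unsound at $\gamma$. □
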